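\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Rig}{\mathsf{Rig}}
\newcommand{\Fra}{\mathsf{Fra}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Lip}{Lip}

\title{Data-Dependent Regularization Needs Exponential Width:\\
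Separating Adversarial Training from Gradient Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing the derivatives of a network at the data points is the standard cheap substitute for adversarial training. Recent impossibility results leave this substitute open, because they only treat regularizers with little or no dependence on the data. We prove, without any complexity assumption, that it can fail at every global minimizer. Take any factor $K$ and any fixed number of objectives, each combining a data-dependent penalty from a broad class with an arbitrary function of the weights. We construct a distribution on $[-1,1]^d$ on which a network with $O(d)$ neurons is robust at $\ell_\infty$ radius $1/8$, while every confidently accurate minimizer has almost no robust accuracy at radius $1/(8K)$. For bounded logits and penalties this holds at every width $e^{o(d)}$. The exponent is sharp, since width $e^{O(d)}$ makes regularization succeed. The result also covers two-layer networks of unlimited width under weight decay, and deep networks with controlled layer norms. For label-free penalties, we reject the whole regularization path. The constructed tasks are computationally easy: two steps of signed gradient ascent identify the robust network.
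\end{abstract}

\section{Introduction}

A classifier is adversarially robust when no small change of its input alters its prediction. For labels $y\in\{\pm1\}$, a predictor $f$ and the cross-entropy $\ell(z)=\log(1+e^{-z})$, the clean and adversarial risks are
\[
\Risk(\D;f)=\E_{\D}\bigl[\ell(yf(x))\bigr],
\qquad
\Risk_\delta(\D;f)=\E_{\D}\Bigl[\sup_{\norm{\tau}_\infty\le\delta}\ell(yf(x+\tau))\Bigr].
\]
Adversarial training minimizes the second by attacking each example at each step \citep{madry2018}. One would prefer to reach the same robustness by adding a penalty to the first. For linear models the attack can indeed be removed, as it amounts to shifting the margin by a norm of the weights \citep{ribeiro2023}.

\textbf{The route left open beyond linear models.}
\citet{robin2026} proved that for two-layer networks, the gap $\Risk_\delta-\Risk$ cannot be rewritten as a data-independent or loss-modulated regularizer. They single out data-dependent reformulations as the remaining possibility. They also ask whether a regularizer might deliver robustness without being equivalent to the gap. There are good reasons to hope so. To first order in $\delta$, the gap is a penalty on the input gradient \citep{simon2019}, and \citet{roth2020} identify adversarial training with a data-dependent operator norm penalty. Regularizers evaluated at the data recover much of its robustness in experiments \citep{ross2018,rodriguez2024,johnson2026}.

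\textbf{Can some penalty always select a robust network?}
A small gradient does not certify robustness, as gradient masking shows \citep{athalye2018}. That observation does not settle the question. The penalty could be combined with a well-chosen function of the weights, its strength could be tuned, and the network could be widened. Moreover, only its minimizers need to be robust.

Earlier theory does not address this freedom. \citet{awasthi2021} study the consistency of margin-based surrogate losses. The limitations in \citet{huster2018} and \citet{bubeck2021} concern the Lipschitz constant specifically. The exact regularizer of \citet{bungert2023} still contains the supremum over perturbations. The hardness results of \citet{bubeck2019} and \citet{degwekar2019} defeat all statistical query or all efficient learners, so they do not separate adversarial training from regularization.

\textbf{Contributions.}
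We show that the answer is negative below exponential width. We allow any function of the weights, however costly to compute, together with any per-example penalty from a class that we call \emph{tame}. Under the size bounds of Section~\ref{sec:prelim}, this class contains Jacobian and Hessian penalties, noise-consistency penalties, and the linearized adversarial gap itself.
\begin{itemize}
\item For any fixed number of such objectives, there is a task that a small network solves robustly, but on which the adversarial \emph{error} of each minimizer is essentially at least its clean \emph{accuracy}. This holds even if the attack radius is divided by an arbitrary constant (Theorem~\ref{thm:grid}).
\item If the penalty does not use the label, then no regularization strength gives an adversarial risk noticeably below that of the zero predictor (Theorem~\ref{thm:path}).
\item On the same tasks, adversarial training with a two-step attack selects a robust network from an explicit finite family (Proposition~\ref{prop:pgd}).
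\item Width $e^{O(d)}$ removes the obstruction (Proposition~\ref{prop:upper}).
\end{itemize}
The main tool is a pair of features, one robust and one not, in the spirit of \citet{tsipras2019} and \citet{ilyas2019}. What is new is that the characteristic functions of their laws are exponentially close at every frequency (Section~\ref{sec:features}).

\textbf{Notations.}
We write $[N]=\{1,\dots,N\}$. The adversarial error $\Err_\delta(\D;f)$ is the probability that $yf(x+\tau)\le0$ for some $\norm{\tau}_\infty\le\delta$. A \emph{$c$-minimizer} of a function is a point whose value is within $c$ of the infimum. A two-layer network is $f_\theta(x)=\sum_j a_j\sigma(\langle w_j,x\rangle+b_j)$, with $\sigma$ the ReLU unless stated otherwise. We set $\sigma'(0)=0$ and $\sgn(0)=0$.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\eps\in(0,1/4]$ and the integer $K\ge1$ are fixed, and
\[
\delta=\tfrac18,\qquad q=36K,\qquad \X=\bigl(\tfrac1q\mathbb{Z}\cap[-1,1]\bigr)^d .
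\]
Our data lie on the pixel grid $\X$, while perturbations are real vectors. Parameter sets, predictors and penalties all depend on $d$. Asymptotic notation refers to $d\to\infty$ and is uniform in the parameter $\theta$.

\textbf{Measuring data dependence.}
The Wiener norm $\norm{g}_W$ of a function on $\X$ is the infimum of $\sum_k|c_k|$ over the representations $g(x)=\sum_k c_ke^{i\langle\omega_k,x\rangle}$ with $\omega_k\in\R^d$. It is a relative of the norm of \citet{barron1993}, and it satisfies $\norm{gg'}_W\le\norm{g}_W\norm{g'}_W$.

\begin{definition}
A family $\mathcal G$ of real functions on $\X$ is \emph{simple} if each member is within $o(1)$, uniformly on $\X$, of a function of Wiener norm $e^{o(d)}$. It is \emph{tame with bound $A\ge1$} if its members are bounded by $A$ and $\{Ag:g\in\mathcal G\}$ is simple. The bound $A$ may grow with $d$.
\end{definition}

To check these properties, fix size parameters $B\ge d$ and $2\le R\le B$.
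\begin{itemize}
\item A \emph{unit} is a function $\psi(\langle w,x\rangle)$, where $\psi$ has supremum and total variation $B^{O(1)}$ on the range of its argument. Coordinates, neurons and their derivatives are the main examples.
\item An \emph{elementary} function is a polynomial of degree $O(1)$ in units whose coefficients have absolute sum $B^{O(1)}$, or an average of such polynomials.
\item A \emph{circuit of depth $L$} starts from elementary functions bounded by $R$ and applies $L$ layers of gates $\varphi(\sum_jc_jg_j)$. Here $\sum_j|c_j|\le R$, and $\varphi:\R\to[-R,R]$ is $R$-Lipschitz. The number of gates is unrestricted.
\end{itemize}

\begin{proposition}[Usual penalties are tame]\label{prop:tame}
\leavevmode
\begin{enumerate}
\item[(a)] Elementary functions have Wiener norm $B^{O(1)}$.
\item[(b)] Consider polynomials of degree $O(1)$ and absolute coefficient sum $B^{O(1)}$ in elementary functions and in terms $\ell(g),\ell'(g)$, with $g$ elementary and $|g|\le R$. They form a tame family if $R\log^2B=o(d)$.
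\item[(c)] Circuits of fixed depth $L$ form a tame family if $R^{2L(L+1)}\log B=o(d)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:tame}.

\textbf{Two-layer networks.}
Let the width and weights be at most $B$, and let $\sigma$ be the ReLU or a smooth activation with bounded derivatives. Then $f_\theta$ is elementary. So are its derivatives of any fixed order in the input or the weights, and their squared Euclidean norms. So is $\E_\xi(f_\theta(x+\xi)-f_\theta(x))^2$ for bounded independent noise $\xi$. With polynomial $B$, part (b) allows logits as large as $d^{0.99}$. If logits and penalties are bounded by a constant, part (c) allows $B=e^{o(d)}$.

\textbf{Deep networks and the linearized gap.}
Take a network of fixed depth $L$ and any width, with a Lipschitz activation, whose layers have biases and absolute row sums at most $R$. Convolutions and skip connections are allowed. It is a circuit with parameter $R^{O(1)}$. The same is true of
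\[
\ell(yf_\theta(x))+\lambda\,|\ell'(yf_\theta(x))|\,\norm{\nabla_xf_\theta(x)}_1,\qquad 0\le\lambda\le R,
\]
provided that $\sigma'$ is Lipschitz or that the network is a two-layer ReLU network. Indeed, $\partial_kf_\theta$ is a sum over paths of products of values of $\sigma'$. The total absolute weight $m_k$ of these paths satisfies $\sum_km_k\le R^{O(1)}$. Products are differences of squares, and $\norm{\nabla_xf_\theta}_1=\sum_km_k|\partial_kf_\theta/m_k|$. Part (c) therefore applies for $R$ up to a small power of $d$.

\section{Hiding robustness from regularizers}\label{sec:features}

We build a block of coordinates which carries a value $s\in\{\pm1\}$ in one of two ways. In a \emph{rigid} block, a small network reads $s$ despite any perturbation of size $\delta$. In a \emph{fragile} block, a perturbation smaller than $\delta/K$ produces an exact sample of the opposite value, so that no predictor can read $s$ robustly.

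\begin{proposition}[Rigid and fragile blocks]\label{prop:blocks}
There are constants $C,c_0>0$, depending only on $K$, with the following property. For all large $n$, there exist laws $\Rig_{\pm},\Fra_{\pm}$ on the grid in some dimension $d_0\le Cn$, a two-layer network $S$ and a map $\Phi$ such that, for $s=\pm1$:
\begin{enumerate}
\item[(i)] $S$ has $O(n)$ neurons, and its layers have biases and absolute row sums $O(1)$. With probability $1-o(1)$ under $\Rig_s$, we have $sS(x+\tau)\ge1$ for all $\norm{\tau}_\infty\le\delta$.
\item[(ii)] $\norm{\Phi(x)-x}_\infty\le2/q$, and $\Phi$ maps $\Fra_s$ to $\Fra_{-s}$.
\item[(iii)] $\bigl|\E_{\Rig_s}e^{i\langle\omega,x\rangle}-\E_{\Fra_s}e^{i\langle\omega,x\rangle}\bigr|\le e^{-c_0n}$ for every $\omega\in\R^{d_0}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
A block contains a uniform vector $z$, and one bit $b_e$ for each edge $e$ of a sparse $5$-uniform hypergraph. In a rigid block, $b_e$ has mean proportional to $s\prod_{i\in e}\sgn z_i$. The average of $b_e\prod_{i\in e}z_i$ then reveals $s$ robustly.

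In a fragile block, hidden bits $w$ define a neighbor $z'$ of $z$. The same bits $b_e$ must suggest $+1$ when seen from $z$, and $-1$ when seen from $z'$. We give them a mean proportional to
\[
H=\prod_{i\in e}\sgn z_i-U_+=-\prod_{i\in e}\sgn z'_i+U_-.
\]
Every monomial of $U_+$ involves at least three hidden bits when $z$ is fixed, and likewise for $U_-$ when $z'$ is fixed. Such a decomposition exists because, among five factors of two kinds, three are of the same kind. By expansion, the corrections $U_\pm$ affect no moment of order below a constant times $n$. A randomized encoding of the bits turns this into (iii). The full proof is in Appendix~\ref{app:blocks}.
\end{proof}

The expansion step comes from lower bounds for random parity constraints \citep{grigoriev2001,schoenebeck2008}. Laws with matching low-order moments are the subject of \citet{bogdanov2016}. The last step is an analogue of the pattern matrix method \citep{sherstov2011}.

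\textbf{Assembling blocks.}
For a constant $N$, let $n=\lfloor d/(CN)\rfloor$. An input consists of $N$ blocks $x^{(1)},\dots,x^{(N)}$, padded with zeros. Each block has a \emph{value} and a \emph{type}, rigid or fragile. Given all values and types, the blocks are independent.

\begin{lemma}[Types are invisible]\label{lem:invisible}
Let $g$ belong to a simple family, and fix the values of all blocks. Then changing their types changes $\E\,g(x)$ by $o(1)$.
\end{lemma}

\begin{proof}
By independence and (iii), the expectation of any character changes by at most $Ne^{-c_0n}$. Hence that of $g$ changes by at most $o(1)+e^{o(d)}Ne^{-c_0n}$.
\end{proof}

Our reference networks are $f_j^\star(x)=M\,S(x^{(j)})$, with $M=2\log(2/\eps)$. Let $C_S=O(1)$ bound $|S|$ on $[-2,2]^{d_0}$, and fix a constant $p\in(0,\eps/9]$ with $3p\,(1+M(C_S+1))\le\eps/4$. By (i), for large $d$,
\begin{equation}\label{eq:teacher}
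\text{block $i$ is rigid and }\ \P(y\ne\text{value of block }i)\le3p
\quad\Longrightarrow\quad \Risk_\delta(\D;f_i^\star)\le\eps .
\end{equation}
Indeed, this risk is at most $\ell(3M/4)+\eps/4+o(1)$. The bound remains valid if $S$ is modified by at most $1/4$ everywhere.

\section{Rejecting data-dependent regularizers by their minimizers}

\subsection{Rejecting any finite grid of objectives}

Let $(f_\theta)_{\theta\in\Theta}$ be any family of predictors. Our first candidates are
\begin{equation}\label{eq:C1}\tag{C1}
J(\D;\theta)=\E_{\D}\bigl[\Loss_\theta(x,y)\bigr]+\Omega(\theta),
\qquad
\Loss_\theta(x,y)=\ell(yf_\theta(x))+P_\theta(x,y).
\end{equation}
The function $\Omega:\Theta\to[0,\infty)$ is arbitrary, and hard constraints can be placed in $\Theta$. We require that the penalty does not favor the wrong label: $P_\theta(x,y)\le P_\theta(x,-y)$ whenever $yf_\theta(x)>0$. This holds for label-free penalties, for powers of norms of $\nabla_x\ell(yf_\theta(x))$, and for shifted margins $\Loss_\theta=\ell(yf_\theta(x)-H(\theta))$ with $H\ge0$.

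\begin{theorem}\label{thm:grid}
Fix $T\ge1$. There is $c=c(\eps,K,T)>0$ with the following property. Let $J_1,\dots,J_T$ be of the form \eqref{eq:C1}, and suppose that their terms $\Loss_{k,\theta}(\cdot,y)$ form a tame family with bound $A$. Then for all large $d$ there is a distribution $\D$ on $\X\times\{\pm1\}$ such that:
\begin{enumerate}
\item[(i)] some two-layer network with $O(d)$ neurons has $\Risk_\delta\le\eps$;
\item[(ii)] for every $k\in[T]$, every $(c/A)$-minimizer $\theta$ of $J_k(\D;\cdot)$ satisfies
\[
\Err_{\delta/K}(\D;f_\theta)\ \ge\ \P_\D\bigl(yf_\theta(x)>\eps\bigr)-\eps .
\]
\end{enumerate}
\end{theorem}

The network in (i) has logits and layer norms $O(1)$. It therefore lies in the two-layer ReLU classes of Section~\ref{sec:prelim} once $R$ and $B/d$ exceed a constant. On those classes, minimizing the adversarial risk succeeds, while none of the $T$ objectives does.

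\begin{proof}[Proof sketch]
We use $N$ distributions, the $i$-th of which always makes block $i$ rigid. By Lemma~\ref{lem:invisible}, each objective is nearly the same function of $\theta$ under all of them. This is not yet enough, because an exponentially small difference could break a tie in favor of the robust network. We therefore bias the labels slightly toward the predictions of suitably chosen near-minimizers, in the manner of the variational principle of \citet{stegall1978}. All minimizers of $J_k$ then follow a single function which does not depend on $i$. For most $i$, that function is blind to block $i$, so flipping the fragile blocks reverses its prediction. Appendix~\ref{app:grid} gives the details.
\end{proof}

A vanishing amount of weight decay makes every size assumption automatic.

\begin{corollary}\label{cor:decay}
Let $\Theta$ contain all two-layer networks, with no bound on width, weights or logits. Let $\Omega\ge0$ be any function with $\Omega(0)=0$, let $0\le\alpha,\beta\le d^{O(1)}$, and set
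\[
J(\D;\theta)=\Risk(\D;f_\theta)+d^{-0.4}\norm{\theta}_2^2+\Omega(\theta)
+\E_\D\bigl[\alpha\norm{\nabla_xf_\theta(x)}_2^2+\beta\norm{\nabla_x\ell(yf_\theta(x))}_2^2\bigr].
\]
For large $d$, there is $\D$ on which all minimizers of $J$, up to an inverse polynomial tolerance, satisfy the inequality of Theorem~\ref{thm:grid}(ii). On the same $\D$, the infimum of $\Risk_\delta(\D;f_\theta)+d^{-0.4}\norm{\theta}_2^2$ is at most $\eps+o(1)$.
\end{corollary}

\begin{proof}
Since $J(\D;0)=\log2$, all $1$-minimizers lie in the ball $\norm{\theta}_2^2\le2d^{0.4}$, whatever $\D$ is. In this ball, $\sum_j|a_j|\norm{(w_j,b_j)}_2\le d^{0.4}$, and so $|f_\theta|\le2d^{0.9}$ on $\X$. After normalizing the neurons, $f_\theta$ and $\norm{\nabla_xf_\theta}_2^2$ are elementary with $B=d$. Apply Proposition~\ref{prop:tame}(b) and Theorem~\ref{thm:grid} to the ball. The robust network is some $f_i^\star$, which has $\norm{\theta}_2^2=O(1)$ once each neuron is balanced between the two layers.
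\end{proof}

\subsection{Rejecting the whole regularization path}

A grid might miss the right regularization strength. For penalties that do not use the label, we can let the strength be chosen with full knowledge of $\D$. Consider
\begin{equation}\label{eq:C2}\tag{C2}
J_\lambda(\D;\theta)=\Risk(\D;f_\theta)+\lambda\bigl(\Omega(\theta)+\E_\D[P_\theta(x)]\bigr),\qquad 0\le\lambda\le\Lambda,
\end{equation}
where $\Omega:\Theta\to\R$ is again arbitrary.

\begin{theorem}\label{thm:path}
There is $c=c(\eps,K)>0$ with the following property. Suppose that the functions $\ell(\pm f_\theta)$ and $\Lambda P_\theta$ form a simple family. Then for all large $d$ there is a distribution $\D$ on $\X\times\{\pm1\}$ such that some two-layer network with $O(d)$ neurons has $\Risk_\delta\le\eps$, whereas
\[
\Risk_{\delta/K}(\D;f_\theta)\ \ge\ \log2-\eps
\]
for every $\lambda\in[0,\Lambda]$ and every $c$-minimizer $\theta$ of $J_\lambda(\D;\cdot)$. If $P=0$, this holds for all $\lambda\ge0$.
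\end{theorem}

The constant $\log2$ is the adversarial risk of the zero predictor, so it cannot be improved. For an elementary penalty such as $\norm{\nabla_xf_\theta}_2^2$ with $B=e^{o(d)}$, any $\Lambda=e^{o(d)}$ is allowed, and no further bound on the penalty is needed.

\begin{proof}[Proof sketch]
In the $i$-th distribution, only block $i$ is rigid, and it is slightly less predictive than the others. A network that is robust on this distribution must rely on block $i$. Its clean risk therefore \emph{drops} by a constant on each of the other distributions. If all $N$ distributions had a robust minimizer, two of these minimizers would have almost equal clean risks. The one with the smaller penalty would then beat the other on the latter's own distribution, whatever $\lambda$ is. See Appendix~\ref{app:path}.
\end{proof}

\subsection{A cheap attack succeeds on the same tasks}

These failures do not come from any difficulty in finding adversarial examples. Consider two steps of the usual signed gradient attack, started at $x_0=x$:
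\[
x_{k+1}=x_k+\tfrac2q\,\sgn\nabla_x\ell(yf(x_k)),
\qquad
\Risk^{\mathrm{PGD}}(\D;f)=\E_\D\bigl[\ell(yf(x_2))\bigr].
\]
The iterates stay within $4/q<\delta/K$ of $x$, so no projection is needed.

\begin{proposition}\label{prop:pgd}
In either theorem above, there are two-layer networks $\tilde f_1,\dots,\tilde f_N$, with polynomial width and weights and logits $O(1)$, that do not depend on the objectives and have the following property. On the distribution $\D$ of the theorem, one of them has $\Risk^{\mathrm{PGD}}\le\Risk_\delta\le\eps$, and all the others have $\Risk^{\mathrm{PGD}}\ge1/2$.
\end{proposition}

The networks are small modifications of the $f_j^\star$, whose gradients lead the attack to $\Phi(x)$ (Appendix~\ref{app:pgd}). Both theorems can be applied with $\Theta$ equal to this finite family. On one and the same model class, two-step adversarial training thus returns a robust network, and the regularized objectives do not.

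\section{Bypassing the obstruction}

\textbf{Paying with width.}
\citet{robin2026} suggest penalizing the global Lipschitz constant. With bounded logits, Theorem~\ref{thm:path} rules this out at width $e^{o(d)}$, even if the constant is computed exactly. At width $e^{O(d)}$ it works for every distribution. Let $\Lip(f)$ denote the $\ell_\infty$ Lipschitz constant of $f$ on $[-2,2]^d$.

\begin{proposition}\label{prop:upper}
There is $C=C(\eps)$ with the following property. Let $\Theta$ consist of the two-layer networks with width and weights at most $e^{Cd}$ and with $|f_\theta|\le1+\log(1/\eps)$ on $[-1,1]^d$. Let $\D$ be a distribution on $[-1,1]^d\times\{\pm1\}$ for which some continuous predictor has $\Risk_\delta\le\eps$. Then every $\eps$-minimizer of $\Risk(\D;f_\theta)+\frac\delta K\Lip(f_\theta)$ satisfies
\[
\Risk_{\delta/K}(\D;f_\theta)\le(8\eps+1/K)\log(1/\eps).
\]
\end{proposition}

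The proof is a standard approximation argument (Appendix~\ref{app:upper}). For small $\eps$, large $K$ and a large constant bound on the logits, the width at which regularization can replace adversarial training is therefore $e^{\Theta(d)}$.

\textbf{Leaving the tame class.}
Some restriction on the penalty is unavoidable, since the adversarial gap is itself a per-example penalty. Tameness allows a bounded number of Lipschitz operations. It does not cover the sign or the direction of a gradient of arbitrarily small magnitude, and Proposition~\ref{prop:pgd} shows that this operation adds real power. Our results accordingly say nothing about regularizers that run such a step internally. They concern population risks, two classes and $\ell_\infty$ attacks, and the distributions are synthetic. We do not know whether the bound on the logits can be dropped in the absence of weight decay.

\appendix
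\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:tame}: usual penalties are tame}\label{app:tame}

We use two classical facts \citep{devore1993}. By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ is within $O(1/k)$ of a polynomial of degree $k$. By Bernstein's theorem, a function that is holomorphic and bounded by $1$ in the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$ has $j$-th Chebyshev coefficient at most $2\varrho^{-j}$. The recurrence for the Chebyshev polynomials $T_j$ also gives
\begin{equation}\label{eq:cheb}
\norm{T_j(g)}_W\le(2\norm{g}_W+1)^j .
\end{equation}

\begin{proof}
(a) Consider a subset of $\X$ cut out by a halfspace. The system $\pm(\langle w,qx\rangle+b)\ge1$, with one inequality per $x\in\X$ and signs given by membership, is feasible and has a vertex. By Cramer's rule, it has an integer solution with entries at most $(d+1)!\,q^{d+1}$. The integer $\langle w,qx\rangle+b$ then lies in $[-Q,Q]$, with $\log Q=O(d\log d)$.

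The indicator of an interval in $\mathbb Z/(2Q+1)\mathbb Z$ has Fourier coefficients of absolute sum $O(\log Q)$. Halfspace indicators therefore have Wiener norm $O(d\log d)$. On the finite set $\X$, a unit is a combination of such indicators with absolute coefficient sum $B^{O(1)}$. Submultiplicativity and convexity of the norm give the claim.

(b) The functions $z\mapsto\ell(Rz)$ and $z\mapsto\ell'(Rz)$ are holomorphic and $O(R)$ in the ellipse with $\varrho=1+1/R$, where $|\operatorname{Im}(Rz)|\le1$. For any constant $C$, truncating their Chebyshev series at a degree $O(R\log B)$ leaves an error $B^{-C}$. By (a) and \eqref{eq:cheb}, the truncations evaluated at $g/R$ have Wiener norm $\exp(O(R\log^2B))=e^{o(d)}$. The polynomials in the statement are bounded by $A=B^{O(1)}$, and they amplify errors by at most $B^{O(1)}$. It suffices to take $C$ large.

(c) Suppose that all functions at depth $j$ are within $e_j\le R$ of real functions of Wiener norm at most $W_j$. Initially $e_0=0$ and $W_0=B^{O(1)}$. The approximate argument of a gate lies in $[-2R^2,2R^2]$. On this interval, replace $\varphi$ by a polynomial of degree $k$ with error $O(R^3/k)\le R$. Its Chebyshev coefficients are at most $4R$, so
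\[
e_{j+1}\le R^2e_j+O(R^3/k),\qquad W_{j+1}\le4R(k+1)(W_j+1)^k .
\]
Hence $e_L=O(R^{2L+1}/k)$ and $\log W_L=O(k^L\log B)$. Let $k/R^{2L+2}$ tend to infinity slowly enough. Then $Re_L=o(1)$ and $\log(RW_L)=o(d)$, so the family is tame with bound $R$.
\end{proof}

\subsection{Technical lemmas}

Let $V=\{\pm\frac1q,\pm\frac3q,\dots,\pm\frac{q-1}q\}$, and number its $q$ points in increasing order. In this numbering, define the involutions
\[
\iota_0=(1\,2)(3\,4)\cdots(q{-}1\;q),\qquad \iota_1=(2\,3)(4\,5)\cdots(q{-}2\;\,q{-}1).
\]
Each moves a point by $0$ or $2/q$, and $\iota_1\iota_0$ is a cycle of length $q$. For a vector $z$ with entries in $V$ and a vector $w$ with entries in $\mathbb F_2$, set $z'_i=\iota_{w_i}(z_i)$. Any function of $(z,w)$ is also a function of $(z',w)$. We write $\chi_I(w)=(-1)^{\sum_{i\in I}w_i}$.

\begin{lemma}[One function, two readings]\label{lem:two}
There is a function $H$ on $V^5\times\mathbb F_2^5$ such that, for some coefficients $c_I^\pm$,
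\[
H=\prod_{i=1}^5\sgn z_i+\sum_{|I|\ge3}c_I^+(z)\chi_I(w)
=-\prod_{i=1}^5\sgn z'_i+\sum_{|I|\ge3}c_I^-(z')\chi_I(w).
\]
\end{lemma}

\begin{proof}
Start with one coordinate, and give $V\times\mathbb F_2$ the uniform measure. Let $\mathcal U_+$ be the space of functions $(-1)^wg(z)$, and $\mathcal U_-$ the space of functions $(-1)^wg(z')$. A function orthogonal to both can be written as $g(z)$ and also as $g'(z')$. Then $g(\iota_0u)=g'(u)=g(\iota_1u)$ for all $u\in V$. Thus $g$ is invariant under $\iota_1\iota_0$, and is constant. It follows that $\mathcal U_++\mathcal U_-$ contains every function of mean zero, including $\sgn z$ and $\sgn z'$.

Now split every factor of $\prod_i\sgn z_i+\prod_i\sgn z'_i$ in this way, and expand. Let $U_+$ be the sum of the terms with at least three factors from $\mathcal U_+$. Each remaining term has at least three factors from $\mathcal U_-$; let $U_-$ be their sum. The factors of a term involve distinct coordinates. So for fixed $z$, the function $U_+$ contains only characters of $w$ of degree at least three, and the same holds for $U_-$ with $z'$ fixed. Take $H=\prod_i\sgn z_i-U_+=-\prod_i\sgn z'_i+U_-$.
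\end{proof}

We \emph{encode} the sign $+1$ as a uniform point of $\{0,\pm\frac13\}$, and the sign $-1$ as a uniform point of $\{\pm\frac23,\pm1\}$. Different signs are encoded independently.

\begin{lemma}[From moments to all frequencies]\label{lem:lift}
There is an absolute constant $\kappa<1$ with the following property. If two random sign vectors have the same moments up to order $t$, then the characteristic functions of their encodings differ by at most $2\kappa^t$ everywhere.
\end{lemma}

\begin{proof}
At frequency $3\omega$, the encodings of $\pm1$ have characteristic functions
\[
E_+=\tfrac13(1+2\cos\omega),\qquad E_-=\tfrac12(\cos2\omega+\cos3\omega).
\]
The functions $1+E_\pm$ never vanish. The functions $1-E_\pm$ vanish only on $2\pi\mathbb Z$, and to second order exactly. By periodicity, both $(1+E_+)/(1+E_-)$ and $(1-E_+)/(1-E_-)$ are bounded above and away from zero. Hence for some $\vartheta>0$, both numbers $(1+\vartheta)E_\pm-\vartheta E_\mp$ lie in $[-1,1]$ for every $\omega$. Writing $E_\pm=\alpha\pm\beta$ and $\kappa=1/(1+2\vartheta)$, this says that $|\alpha|+|\beta|/\kappa\le1$.

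The encoding of a sign vector $\xi$ has characteristic function $\E\prod_j(\alpha_j+\beta_j\xi_j)$. Expanding the product bounds the difference by
\[
2\sum_{|I|>t}\prod_{j\in I}|\beta_j|\prod_{j\notin I}|\alpha_j|
\le2\kappa^t\prod_j\bigl(|\alpha_j|+|\beta_j|/\kappa\bigr)\le2\kappa^t.\qedhere
\]
\end{proof}

Split $[5n]$ into five groups of size $n$. An \emph{edge} contains one vertex from each group.

\begin{lemma}[A hypergraph and a code]\label{lem:graph}
For every large enough integer $C_1$ there is $c_1\in(0,1)$ such that, for large $n$, there exist a list of $m=C_1n$ edges and a matrix $\Gamma\in\mathbb F_2^{5n\times10n}$ satisfying:
\begin{enumerate}
\item[(a)] In every nonempty sublist of at most $c_1n$ edges, some edge has three vertices that belong to no other edge of the sublist.
\item[(b)] For all $\zeta\in[-2,2]^{5n}$, the average $\frac1m\sum_e\prod_{i\in e}\zeta_i$ is within $10^{-3}$ of the product of the five group averages of $\zeta$.
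\item[(c)] Every nonempty sum of rows of $\Gamma$ has Hamming weight greater than $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the edges and the entries of $\Gamma$ independently and uniformly. A sublist of $k$ edges violating (a) covers at most $3.5k$ vertices. At least $1.5k$ of its $5k$ vertex choices then repeat an earlier choice, and each does so with conditional probability at most $k/n$. So (a) fails with probability at most
\[
\sum_{1\le k\le c_1n}\binom mk2^{5k}(k/n)^{1.5k}\le\sum_{1\le k\le c_1n}\bigl(32eC_1\sqrt{k/n}\bigr)^k=o(1),
\]
provided that $32eC_1\sqrt{c_1}\le1/2$.

The difference in (b) is multilinear in $\zeta$, so it is extremal on $\{\pm2\}^{5n}$. Hoeffding's inequality and a union bound give (b) with probability $1-o(1)$ when $C_1$ is large. Finally, (c) fails with probability at most $2^{5n}2^{-10n}\sum_{k\le n}\binom{10n}k\le2^{-0.3n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:blocks}: rigid and fragile blocks}\label{app:blocks}

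Besides the ingredients described in the sketch, each block stores $w$ through the coset encoding of \citet{ozarow1984}. This makes the attack easy to compute and leaves the low-order moments unchanged.

\begin{proof}
Let $\rho=1/\max(1,\max|H|)$, which depends only on $K$. Apply Lemma~\ref{lem:graph} with $C_1$ large in terms of $\rho$. Draw $z\in V^{5n}$ and $r\in\mathbb F_2^{10n}$ uniformly and independently, put $w=\Gamma r$, and define $z'$ as above. Given these, draw independent signs $b_e$, one for each edge.
\begin{itemize}
\item For $\Rig_s$, take $\E\,b_e=s\rho\prod_{i\in e}\sgn z_i$ and output $(z,b,r)$.
\item For $\Fra_\pm$, take $\E\,b_e=\rho H(z_e,w_e)$. Output $(z,b,r)$ for $\Fra_+$, and $(z',b,r)$ for $\Fra_-$.
\end{itemize}
In the output, the signs $b_e$ and $(-1)^{r_j}$ are encoded. We also append $10n+1$ coordinates equal to zero, which are used only in Appendix~\ref{app:pgd}.

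\emph{Property (i).}
The two sets used in the encoding are at distance $1/3>2\delta$. Hence some continuous function $\mathrm{dec}$ returns the encoded sign after any perturbation of size $\delta$. Two-layer ReLU networks are dense in the continuous functions on a compact set \citep{leshno1993}. Fix one, $S_0$, within $10^{-3}\rho$ of $\mathrm{dec}(u)\prod_{i=1}^5z_i$ on $[-2,2]^6$. By perturbing and rescaling its neurons, we may assume that its inner weight vectors are integral and that no grid point lies on a kink. With $u_e$ the coordinate encoding $b_e$, set
\[
S=\frac{10^3}{\rho m}\sum_eS_0(u_e,z_e).
\]
This network has the stated size and norms.

Under $\Rig_s$, two events have probability $1-o(1)$. First, the average of $|z_i|$ in each group is at least $11/24$, since its mean is $1/2$. Second,
\[
\sup_{\zeta\in[-2,2]^{5n}}\Bigl|\frac1{\rho m}\sum_e\bigl(b_e-\E[b_e\mid z]\bigr)\prod_{i\in e}\zeta_i\Bigr|\le10^{-3}.
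\]
The latter follows from multilinearity, Hoeffding's inequality and a union bound, because $C_1$ is large.

On these events, perturb the block by at most $\delta$, and let $\zeta$ be the perturbed $z$. The group averages of $\zeta_i\sgn z_i$ are at least $11/24-1/8=1/3$. Apply Lemma~\ref{lem:graph}(b) to this vector. The three errors of size $10^{-3}$ leave $sS\ge10^3(3^{-5}-3\cdot10^{-3})\ge1$.

\emph{Property (ii).}
Let $\Phi$ decode $r$, compute $w=\Gamma r$, and apply $\iota_{w_i}$ to the $i$-th coordinate of the first component. It exchanges $z$ and $z'$ and changes nothing else.

\emph{Property (iii).}
Call $v$ the first component of the output. Under all four laws, $(v,r)$ is uniform, because $z\mapsto z'$ is a bijection for each $r$. Condition on $v$. Let $F$ be a sublist of edges and let $J\subseteq[10n]$, with $|F|+|J|\le c_1n$. By Lemma~\ref{lem:two}, under $\Fra_s$,
\[
\E\Bigl[\chi_J(r)\prod_{e\in F}b_e\Bigr]
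=\rho^{|F|}\,\E_r\Bigl[\chi_J(r)\prod_{e\in F}\Bigl(s\prod_{i\in e}\sgn v_i+\sum_{I\subseteq e,\,|I|\ge3}c_I^s(v_e)\chi_I(\Gamma r)\Bigr)\Bigr].
\]
Expand the product. The term that takes the first summand for every edge equals the same moment under $\Rig_s$.

Any other term selects sets $I_e$ for the edges of a nonempty sublist $F'\subseteq F$. It is a multiple of $\E_r[\chi_J(r)\chi_U(\Gamma r)]$, where $U$ is the symmetric difference of the $I_e$. By Lemma~\ref{lem:graph}(a), some $e\in F'$ has three vertices that lie in no other edge of $F'$. Since $|I_e|\ge3$ and $|e|=5$, the set $I_e$ contains one of them, so $U\neq\emptyset$. By Lemma~\ref{lem:graph}(c), $\chi_U(\Gamma r)$ is then a character of $r$ of degree greater than $n\ge|J|$. The term therefore vanishes.

Given $v$, the signs thus have the same moments up to order $\lfloor c_1n\rfloor$ under both laws. Apply Lemma~\ref{lem:lift} and average over $v$.
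\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}: rejection of finite grids}\label{app:grid}

\begin{proof}
Set $N=\lceil18T/(p\eps^2)\rceil$ and $c=p^2\eps^3/(200T)$. Define
\[
g_{k,\theta}(x)=\Loss_{k,\theta}(x,-1)-\Loss_{k,\theta}(x,+1),\qquad\text{so that } |g_{k,\theta}|\le2A .
\]
Since $\ell(-z)-\ell(z)=z$, the condition on the penalty gives
\begin{equation}\label{eq:sign}
yf_\theta(x)>0\quad\Longrightarrow\quad yg_{k,\theta}(x)\ge yf_\theta(x).
\end{equation}

\emph{Step 1: base distributions.}
Draw a uniform sign $s$. Under the law $\nu$, the blocks are independently in one of three states:
\begin{itemize}
\item fragile with value $s$, with probability $1-2p$;
\item rigid with value $s$, with probability $p$;
\item rigid with value $-s$, with probability $p$.
\end{itemize}
The laws $\nu_i$ and $\nu_i'$ differ from $\nu$ only for block $i$, whose three probabilities become $(0,1-p,p)$ and $(0,p,1-p)$ respectively. Note that $\nu_i'\le\nu_i/p$. Let $x'$ be obtained from $x$ by applying $\Phi$ to every fragile block. Then $\norm{x'-x}_\infty\le\delta/K$, and
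\begin{equation}\label{eq:flip}
(s,x)\sim\nu_i\quad\Longrightarrow\quad(-s,x')\sim\nu'_i .
\end{equation}

Give $\nu_i$ a label of conditional mean $(1-2p)s$. Given $s$, the values are independent and each equals $s$ with probability $1-p$, whatever $i$ is. By tameness, the functions $A\Loss_{k,\theta}(\cdot,y)$ and the products $g_{k,\theta}\,g_{k',\theta'}$ are simple. So by Lemma~\ref{lem:invisible}, changing $i$ changes $J_k(\nu_i;\theta)$ by $o(1/A)$, and changes $\E_{\nu_i}[g_{k,\theta}\,g_{k',\theta'}]$ by $o(1)$.

\emph{Step 2: breaking ties.}
Let $\gamma=p/(2AT)$, and consider
\[
\Psi(\theta_1,\dots,\theta_T)=\sum_kJ_k(\nu_1;\theta_k)-\frac\gamma4\,\E_{\nu_1}\Bigl(\sum_kg_{k,\theta_k}\Bigr)^2 .
\]
This function is bounded below. Let $(\theta_k^*)_k$ be a $1/(dA)$-minimizer, and put $g_k^*=g_{k,\theta_k^*}$ and $G=\sum_kg_k^*$. Define $\D_i$ from $\nu_i$ by changing the conditional mean of the label to
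\[
(1-2p)s+\gamma G(x).
\]
Since $|\gamma G|\le p$, this is a valid distribution, and $\P(y\ne s)\le3p/2$. Thus \eqref{eq:teacher} gives claim (i) for every $\D_i$. Moreover,
\[
J_k(\D_i;\theta)=J_k(\nu_i;\theta)-\frac\gamma2\,\E_{\nu_i}[g_{k,\theta}\,G].
\]

Fix $k$ and $\theta$, and let $\Delta=g_{k,\theta}-g_k^*$. Replacing $\theta_k^*$ by $\theta$ in $\Psi$ shows that
\[
J_k(\nu_1;\theta)-J_k(\nu_1;\theta_k^*)-\frac\gamma2\,\E_{\nu_1}[\Delta G]\ \ge\ \frac\gamma4\,\E_{\nu_1}[\Delta^2]-\frac1{dA}.
\]
By Step 1, we may replace $\nu_1$ by $\nu_i$ at a cost $o(1/A)$. The left side then becomes $J_k(\D_i;\theta)-J_k(\D_i;\theta_k^*)$. So for every $i$, every $(c/A)$-minimizer of $J_k(\D_i;\cdot)$ satisfies
\begin{equation}\label{eq:close}
\E_{\nu_i}[\Delta^2]\le\frac{8Tc}p+o(1)\le\frac{p\eps^3}{24}.
\end{equation}

\emph{Step 3: choosing $i$.}
Let $\phi_k(s,x)=\mathbf 1\{sg_k^*(x)>\eps/2\}$, which does not depend on $i$. The density $h_i=d(\nu_i-\nu_i')/d\nu$ is a function of the state of block $i$, with mean zero and $\E_\nu h_i^2\le2/p$. The $h_i$ are independent under $\nu$, hence orthogonal. Bessel's inequality gives $\sum_k\sum_i(\E_\nu[\phi_kh_i])^2\le2T/p$. By the choice of $N$, some $i$ satisfies
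\begin{equation}\label{eq:bessel}
|\E_{\nu_i}\phi_k-\E_{\nu_i'}\phi_k|\le\eps/3\qquad\text{for all }k\in[T].
\end{equation}
We take $\D=\D_i$.

\emph{Step 4: the attack.}
Let $\theta$ be a $(c/A)$-minimizer of $J_k(\D;\cdot)$. By \eqref{eq:close} and $\nu_i'\le\nu_i/p$, the event $|\Delta|>\eps/2$ has probability at most $\eps/6$ under both $\nu_i$ and $\nu_i'$.

If $y=s$, $yf_\theta(x)>\eps$ and $|\Delta(x)|\le\eps/2$, then $\phi_k(s,x)=1$ by \eqref{eq:sign}. Hence
\[
\P_\D(yf_\theta(x)>\eps)\le\E_{\nu_i}\phi_k+\eps/6+3p/2 .
\]
If $y=s$, $\phi_k(-s,x')=1$ and $|\Delta(x')|\le\eps/2$, then $yg_{k,\theta}(x')<0$, and so $yf_\theta(x')\le0$ by \eqref{eq:sign}. With \eqref{eq:flip}, this gives
\[
\Err_{\delta/K}(\D;f_\theta)\ge\E_{\nu_i'}\phi_k-\eps/6-3p/2 .
\]
Claim (ii) follows from these two bounds, \eqref{eq:bessel} and $3p\le\eps/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}: rejection of the regularization path}\label{app:path}

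\begin{proof}
Set $N=1+\lceil8/(p\eps)\rceil$ and $c=p\eps/4$. Under $\D_i$, block $i$ is rigid and all the others are fragile. The values $(s_1,\dots,s_N)$ and the label are drawn as follows.
\begin{itemize}
\item With probability $1-p$, all values equal one uniform sign, and so does $y$.
\item With probability $p$, the values are independent uniform signs, and $y=-s_i$.
\end{itemize}
By \eqref{eq:teacher}, $\Risk_\delta(\D_i;f_i^\star)\le\eps$. The law of the values does not depend on $i$.

\emph{Step 1: robustness costs clean risk.}
Suppose that $\Risk_{\delta/K}(\D_j;f_\theta)<\log2-\eps$, and let $i\ne j$. Let $\mu$ be the mean of $s_jf_\theta(x)$ when only block $j$ is rigid and the values are uniform subject to $s_i=-s_j$.

An attacker can produce exactly this law from the first case of $\D_j$. It draws the new values conditionally on $s_j=y$, and applies $\Phi$ to the fragile blocks whose value must change. By Jensen's inequality, $(1-p)\ell(\mu)<\log2-\eps$. Since $p\le\eps/2$, we get $\ell(\mu)\le\log2-\eps/2$. As $\ell(\mu)\ge\log2-\mu/2$, it follows that $\mu\ge\eps$.

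By Lemma~\ref{lem:invisible}, we may compute $\Risk(\D_i;f_\theta)$ with the types of $\D_j$, at a cost $o(1)$. The two distributions then differ only in the labels of the second case. Using $\ell(-s_jf)-\ell(-s_if)=(s_j-s_i)f/2$, we obtain
\begin{equation}\label{eq:gain}
\Risk(\D_j;f_\theta)-\Risk(\D_i;f_\theta)=\frac{p\mu}2+o(1)\ge\frac{p\eps}2-o(1).
\end{equation}

\emph{Step 2: comparing two minimizers.}
Suppose that no $\D_i$ satisfies the theorem. For each $i$ there are then $\lambda_i$ and a $c$-minimizer $\theta_i$ of $J_{\lambda_i}(\D_i;\cdot)$ with $\Risk_{\delta/K}(\D_i;f_{\theta_i})<\log2-\eps$. The clean risks $r_i=\Risk(\D_i;f_{\theta_i})$ lie in $[0,1]$, so some pair $i\ne j$ has $|r_i-r_j|\le p\eps/8$.

Put $\bar\Omega(\theta)=\Omega(\theta)+\E_{\D_1}P_\theta$, and name the pair so that $\bar\Omega(\theta_j)\le\bar\Omega(\theta_i)$. By Lemma~\ref{lem:invisible}, the penalty term of $J_{\lambda_i}(\D_i;\theta)$ is $\lambda_i\bar\Omega(\theta)+o(1)$. When $P=0$ this is exact for every $\lambda_i\ge0$. Applying \eqref{eq:gain} to $\theta_j$,
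\[
J_{\lambda_i}(\D_i;\theta_j)-J_{\lambda_i}(\D_i;\theta_i)\le r_j-\frac{p\eps}2-r_i+o(1)\le-\frac{3p\eps}8+o(1)<-c .
\]
This contradicts the choice of $\theta_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pgd}: success of a two-step attack}\label{app:pgd}

The gradient of a network on the grid can be prescribed while its values barely change. We use this freedom to make the attack compute $\Phi$.

\begin{proof}
\emph{Prescribing gradients.}
Let $a$ be an integer vector. On the grid, $\langle a,x\rangle$ takes $O(q\norm{a}_1)$ values, all in $\frac1q\mathbb Z$. Given any function $g$ of these values, place a narrow zigzag with central slope $g$ around each of them. This gives an arbitrarily small two-layer network, with $O(q\norm{a}_1)$ neurons, whose gradient on the grid is $g(\langle a,x\rangle)\,a$.

Let $\bar a=(2q+1)a$, and let $\mathbf e_k$ be a basis vector. On the grid, each of $\langle\bar a+\mathbf e_k,x\rangle$ and $\langle\bar a,x\rangle$ determines $\langle a,x\rangle$. The difference of two networks of the above kind therefore has gradient $g(\langle a,x\rangle)\,\mathbf e_k$. Positional notation merges any bounded number of integer linear forms of polynomial size into one. We can thus realize, at polynomial size, any bounded vector field in which each component depends on a bounded number of such forms.

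\emph{The modified network.}
Call the zero coordinates of a block the registers $x_{\mathrm{reg},j}$, for $j\in[10n]$, and the clock $x_{\mathrm{clk}}$. Let $h=2/q$. The inner weights of $S$ are integral, so we can first cancel its gradient on the grid, one neuron at a time. We then add the field
\[
\partial_{\mathrm{clk}}=1,\qquad
\partial_{\mathrm{reg},j}=r_j\in\{0,1\},\qquad
\partial_{z_i}=\sgn(x_{\mathrm{clk}})\,\sgn\bigl(\iota_{\hat w_i}(z_i)-z_i\bigr).
\]
Here $z$ denotes the first component of the block, $r_j$ is decoded from its coordinate, and $\hat w_i$ is the parity of $\sum_j\Gamma_{ij}x_{\mathrm{reg},j}/h$. All other components are zero, and so is any component whose formula is undefined. We obtain a network $\tilde S$ of polynomial size with this gradient on the grid, and with $|\tilde S-S|\le1/4$ everywhere. Set $\tilde f_j(x)=M\tilde S(x^{(j)})$.

\emph{Running the attack.}
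Each step against $\tilde f_j$ moves block $j$ by $-yh\sgn\nabla\tilde S$. The first step sets the clock to $-yh$ and the registers to $-yhr$, and leaves $z$ in place. At that point $\hat w=\Gamma r=w$, so the second step moves each $z_i$ to $\iota_{w_i}(z_i)$. The network $S$ ignores the registers and the clock. Hence $\tilde f_j(x_2)$ is within $M/4$ of $MS(\Phi(x^{(j)}))$.

Let $\D=\D_i$ in either theorem. By \eqref{eq:teacher}, $\Risk_\delta(\D;\tilde f_i)\le\eps$. Now let $j\ne i$. With probability at least $1-4p$, block $j$ is fragile and its value equals $y$. A Lipschitz ramp of $S$ is simple by Proposition~\ref{prop:tame}(c). So by Lemma~\ref{lem:invisible} and Proposition~\ref{prop:blocks}(i), we have $sS\ge1/2$ with probability $1-o(1)$ under $\Fra_s$. Since $\Phi$ reverses the value, $y\tilde f_j(x_2)<0$ with probability at least $1-4p-o(1)$. As $p\le1/36$, this gives $\Risk^{\mathrm{PGD}}(\D;\tilde f_j)\ge(8/9-o(1))\log2\ge1/2$.
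\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}: sufficiency of exponential width}\label{app:upper}

\begin{proof}
Since $\ell$ is $1$-Lipschitz, the objective is an upper bound on $\Risk_{\delta/K}$. It is therefore enough to exhibit one network on which the objective is small.

Let $f$ be the given robust predictor, and let $M_0=\log(1/\eps)$. Let $g$ be the signed $\ell_\infty$ distance to the boundary of $\{f>0\}$, positive inside, multiplied by $M_0/\delta$ and clipped to $[-M_0,M_0]$. It is $(M_0/\delta)$-Lipschitz. It satisfies $yg(x)=M_0$ wherever $f$ is robustly correct, which fails with probability at most $\eps/\log2$. Hence
\[
\Risk(\D;g)\le\eps+\tfrac32(M_0+1)\eps .
\]

Extend $g$ from $[-1,1]^d$ to a $4$-periodic function by reflections. Convolve it with a product of smooth probability densities supported in $[-\eps\delta/M_0,\eps\delta/M_0]$. This changes $g$ by at most $\eps$, and increases neither its supremum nor its Lipschitz constant. The Fourier coefficients now satisfy $|\hat g(k)|\le e^{O(d)}\prod_i(1+|k_i|)^{-6}$. Since $1+\norm{k}_1\le\prod_i(1+|k_i|)$, the numbers $u_k=|\hat g(k)|(1+\norm{k}_1)^2$ satisfy
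\[
u_k\le e^{O(d)}\prod_i(1+|k_i|)^{-4},\qquad \sum_k\sqrt{u_k}\le e^{O(d)} .
\]

Keep only the frequencies with $u_k\ge e^{-C'd}$. There are $e^{O(d)}$ of them, and each has norm $e^{O(d)}$. The discarded $u_k$ sum to at most $e^{-C'd/2}\sum_k\sqrt{u_k}$, which is as small as we wish for large $C'$. Replace each remaining sinusoid by its piecewise linear interpolant, with mesh $e^{-C''d}$, over the range needed for $[-2,2]^d$. For large $C''$, the result is a two-layer network with width and weights $e^{O(d)}$. It is within $\eps$ of the smoothed $g$, both uniformly and in Lipschitz constant.

This network lies in $\Theta$, and its objective is at most $4\eps+\frac32(M_0+1)\eps+M_0/K$. Adding the tolerance $\eps$ and using $M_0\ge\log4$ gives the claim.
\end{proof}

\end{document}
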